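# THE EXACT SAMPLING RATE OF ORTHOGONAL MATCHING PURSUIT FOR UNIFORM RECOVERY FROM GAUSSIAN MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bounds on the restricted isometry property (RIP) constant tell us when a recovery guarantee applies, but not when an algorithm actually fails. This work locates the point of failure for orthogonal matching pursuit (OMP). Consider an $n\times N$ Gaussian matrix with $n\sim c\,k\log(N/k)$, where $c$ is fixed, $k\to\infty$, and $k\le N^\theta$ for some fixed $\theta<1$. We prove a sharp threshold at $c_*=6.6718\ldots$. If $c>c_*$, then with high probability OMP stably recovers every $k$-sparse vector within $2.51k$ iterations. If $c<c_*$, then with high probability some $k$-sparse vector is never recovered, however long OMP runs. For every $c>c_*$ we also determine the worst-case number of iterations to first order. Since $l_1$-minimization succeeds for $c>2\mathrm e=5.43\ldots$, OMP is strictly weaker for uniform recovery in this regime.

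***Index Terms***— Compressed sensing, orthogonal matching pursuit, strong phase transition, restricted isometry property, Gaussian random matrix

## 1. INTRODUCTION

A basic question in compressed sensing is how many measurements an algorithm needs in order to recover *all* $k$-sparse vectors with one matrix. The usual answer passes through the RIP [1]. One proves that a small RIP constant implies recovery, and then bounds that constant for a random matrix.

Li, Yan and Gu [2] bounded the Gaussian RIP constant from below (see also [3]). They built a poorly preserved sparse vector from one column and the columns most correlated with it, and they proposed analyzing recovery algorithms with both lower and upper bounds. A large RIP constant, however, only shows that a sufficient condition is violated. A lower bound on the sampling rate requires a signal that defeats the algorithm.

For $l_1$-minimization, Donoho and Tanner [4] obtained the asymptotic rate $2\mathrm e\,k\log(N/k)$ by counting faces of random polytopes. For greedy algorithms, the available guarantees are sufficient conditions with large constants [5, 6, 7]. To our knowledge, no exact uniform threshold is known for OMP [8].

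We determine this threshold, together with the trade-off between measurements and iterations. The lower bound is by construction. As in [2], it is governed by a $2\times2$ Gram matrix, here that of the measurement vector and a weighted sum of *decoy* columns that OMP prefers to the true ones. The upper bound shows that no signal, whatever its amplitudes, is asymptotically worse.

Section 2 fixes the setting and recalls earlier results. Section 3 states the main theorems, which are proved in Sections 4 and 5. Section 6 tabulates the constants, and Section 7 concludes.

## 2. BACKGROUND

### 2.1. Setting and Algorithm

Let $\Phi\in\mathbb R^{n\times N}$ have i.i.d. $\mathcal N(0,1/n)$ entries and columns $\phi_j$. Throughout, $c>0$ and $\theta<1$ are fixed, and

$$k\to\infty,\qquad k\le N^\theta,\qquad L:=\log\frac Nk,\qquad \frac n{kL}\to c,\qquad \gamma:=\frac2c. \tag{1}$$

Thus $k=o(n)$, $kL=(\gamma+o(1))n/2$ and $k\log N=O(n)$. We write "w.h.p." for "with probability tending to one". The projection onto the orthogonal complement of the columns indexed by $T$ is $P_T^\perp$, and $I(\lambda):=\lambda-1-\log\lambda$.

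Given $y=\Phi x+e$, OMP starts from $T_1=\emptyset$. At step $s$ it forms the residual $r_s=P_{T_s}^\perp y$ and stops if $r_s=0$. Otherwise it picks

$$j_s\in\arg\max_j|\langle\phi_j,r_s\rangle|,\qquad T_{s+1}=T_s\cup\{j_s\},$$

with any fixed rule for ties. Its estimate $\hat x$ is the least squares fit on the picked columns. Almost surely it stops after at most $n$ picks. A pick is *true* if it lies in the support of $x$, and *false* otherwise.

### 2.2. Previous Results

For one fixed signal, $O(k\log N)$ measurements suffice for OMP [9], and Fletcher and Rangan [10] obtained the rate $2k\log(N-k)$. With only $k$ iterations, uniform recovery is known to fail at such rates for related random ensembles [11, 12]. Additional iterations restore it. Let $\delta_k$ be the least $\delta$ with $|\|\Phi v\|^2-1|\le\delta$ for all $k$-sparse unit vectors $v$.

**Theorem 1** (Zhang [5]). *If $\delta_{31k}\le1/3$, then $30k$ iterations of OMP give $\|\hat x-x\|\le C\|e\|$ for all $k$-sparse $x$ and all $e$, where $C$ is absolute.*

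**Remark 1.** The usual union bound certifies this hypothesis only for $c>62/I(4/3)\approx1358$. Wang and Shim [13] reduced the number of iterations to $\lceil2.8k\rceil$ under a stronger RIP assumption. Livshitz and Temlyakov [14] obtained $(1+\varepsilon)k$ iterations for random signals.

**Theorem 2** (Donoho and Tanner [4, Theorems 1.5 and 1.6]). *Under (1), if $c>2\mathrm e$, then w.h.p. $l_1$-minimization recovers every $k$-sparse $x$ from $\Phi x$.*

### 2.3. Properties of Gaussian Matrices

The following facts are standard. Part (c) is a form of Gluskin's inradius bound [15].

**Lemma 1.** *Fix $\eta>0$ and put $d=\lceil k/L\rceil$. There are constants $\kappa\in(0,1)$ and $C$, independent of $\eta$, such that w.h.p.:*

*(a) $\kappa\|v\|^2\le\|\Phi v\|^2\le\|v\|^2/\kappa$ for all $5k$-sparse $v$.*

*(b) $\|\Phi_J\|\le1+2\eta\sqrt\gamma$ whenever $|J|\le\eta^2k$.*

*(c) $\max_j|\langle\phi_j,u\rangle|\ge(1-o(1))\sqrt{\gamma/k}$ for all unit vectors $u$.*

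*(d) $\|P_T^\perp\Phi x\|^2\ge\mathrm e^{-CL^3}$ whenever $x$ has $k$ nonzero entries $\pm1/\sqrt k$, $|T|\le n-d$, and $T$ misses at least $k/2$ of these entries.*

*Proof.* We have $\mathbb P(\|\Phi_J\|>1+\sqrt{|J|/n}+z)\le\mathrm e^{-nz^2/2}$ by [16]. A union bound gives (b), the upper bound in (a), and $\|\Phi_J\|\le2\sqrt L$ for all $|J|=n$. The lower bound in (a) follows from $\mathbb P(\chi_n^2\le un)\le(\mathrm eu)^{n/2}$, valid for $u<1$, on a net of size $\mathrm e^{5kL+O(k)}$.

For (c), fix a small $\varepsilon>0$ and a unit vector $u$. The number of $j$ with $|\langle\phi_j,u\rangle|\ge(1-\varepsilon)\sqrt{2L/n}$ is binomial with mean at least $k\mathrm e^{\varepsilon L}\gg n$. By the Chernoff bound, w.h.p. it is at least $n$ at all points of an $\varepsilon$-net of size $(3/\varepsilon)^n$. Hence every unit $u$ has a set $J$ of size $n$ with $\|\Phi_J^{\mathrm T}u\|\ge(1-3\varepsilon)\sqrt{2L}$.

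In (d), the left side stochastically dominates $\chi_d^2/(2n)$. There are $\mathrm e^{O(nL)}=\mathrm e^{O(dL^3)}$ pairs $(x,T)$. Now use $\mathbb P(\chi_d^2\le u)\le(\mathrm eu)^{d/2}$ and $\log n=O(L)$. ∎

## 3. MAIN RESULTS

For $m>0$, let $a=a(m)\in(0,1)$ solve $ma^2+a=1$, and define

$$H(m)=a-1-2\log a,\qquad c(m)=\frac{2(1+m)}{H(m)}.$$

Direct calculation gives $H'(m)=a^2$ and

$$a^2(1+m)-H(m)=a^2-2a+2+2\log a.$$

The right side is increasing in $a$ and has a single zero $a_*=0.54751\ldots$. Put

$$m_*=\frac{1-a_*}{a_*^2}=1.5094\ldots,\qquad c_*=\frac2{a_*^2}=6.6718\ldots.$$

Then $c(m)$ decreases strictly from $\infty$ to $c_*$ on $(0,m_*]$, and on this interval

$$\gamma_m:=\frac{H(m)}{1+m}\le a^2, \tag{2}$$

with equality at $m_*$.

**Theorem 3** (Lower bound). *Assume (1) and let $e=0$.*

*(i) If $0<m\le m_*$ and $c<c(m)$, then w.h.p. there is an $x$ with $k$ nonzero entries $\pm1/\sqrt k$ that OMP does not recover within $k+\lceil mk\rceil$ iterations.*

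*(ii) If $c<c_*$, then w.h.p. there is such an $x$ for which OMP makes only $o(k)$ true picks in its entire run.*

**Theorem 4** (Upper bound). *Assume (1), and let $0<m\le m_*$ and $c>c(m)$. There is a constant $C=C(c,m,\theta)$ such that w.h.p., for all $k$-sparse $x$ and all $e\in\mathbb R^n$, running OMP for $k+\lceil mk\rceil$ iterations (or until it stops) gives*

$$\|\hat x-x\|\le C\|e\|.$$

The proofs are given in Sections 4 and 5. Together the two theorems determine the worst-case behavior of OMP.

**Corollary 1.** *Assume (1) and $c>c_*$, and let $m\in(0,m_*)$ solve $c(m)=c$. The least number of iterations with which OMP recovers every $k$-sparse vector from noiseless data is w.h.p. $(1+m+o(1))k$.*

**Remark 2.** For $2\mathrm e<c<c_*$, w.h.p. the same matrix lets $l_1$-minimization recover every $k$-sparse vector, while OMP misses almost the whole support of some vector. The ratio of the two constants is about $1.227$.

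**Remark 3.** Iterations beyond $2.51k$ do not lower the threshold. At the other end, $c(m)\sim2/m$ as $m\to0$. So for each fixed $m>0$, uniform recovery in $(1+m)k$ iterations is possible with $O(k\log(N/k))$ measurements.

Both proofs use the curve

$$Y(t)=\frac1{1/a+t},\qquad Y'=-Y^2,\qquad Y(0)=a,\qquad Y(m)=a^2. \tag{3}$$

Informally, $Y(t)$ is the residual energy of the worst signal after $tk$ false picks.

## 4. PROOF OF THEOREM 3

We plant a hard signal in the matrix, show that planting barely changes the law of the matrix, and then follow OMP on that signal.

Fix $m\in(0,m_*]$ with $\gamma>\gamma_m$. Choose $\alpha\in(0,1)$ with $\gamma':=\gamma_m+2\log(1/\alpha)<\gamma$. Let $b=\lfloor mk\rfloor$ and

$$\beta_0=\alpha a,\qquad \beta_j=\frac{\alpha Y(j/k)}{\sqrt k}\quad(1\le j\le b).$$

By (3), uniformly in $0\le l\le b$,

$$\beta_0^2+\sum_{j>l}\beta_j^2=\alpha^2Y(l/k)+o(1). \tag{4}$$

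Let $D=[d_0,\dots,d_b]$ and $G\in\mathbb R^{n\times k}$ be independent, with i.i.d. $\mathcal N(0,1/n)$ entries. Put $x=(1,\dots,1)^{\mathrm T}/\sqrt k\in\mathbb R^k$ and

$$y=D\beta,\qquad \Phi_S=yx^{\mathrm T}+G(\mathrm{Id}-xx^{\mathrm T}),$$

so that $\Phi_Sx=y$. Form $\Phi$ from the true columns $\Phi_S$, the decoys $d_1,\dots,d_b$, and $N-k-b$ independent Gaussian columns. The vector $d_0$ is not a column of $\Phi$. Finally, permute the columns and flip their signs at random. Call the resulting law of $\Phi$ the *planted law*.

### 4.1. The Planted Law Is Close to Gaussian

We use the conditioned second moment method, as developed for spiked matrix models in [17]. Negative spikes were used to plant RIP violations in [18].

**Lemma 2.** *The total variation distance between the planted law and the Gaussian law tends to zero.*

*Proof.* There are $p=k+b\le3k$ planted columns. Their rows are independent, with covariance $\Sigma/n$, where

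$$\Sigma=\mathrm{Id}+VKV^{\mathrm T},\qquad K=\begin{bmatrix}\|\beta\|^2-1&1\\1&0\end{bmatrix}.$$

The two columns of $V\in\mathbb R^{p\times2}$ are $x$ and $(\beta_1,\dots,\beta_b)$, padded with zeros. The entries of $V$ are at most $1/\sqrt k$, and $\|K\|\le2$. The eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$, since its nontrivial $2\times2$ block has determinant $\beta_0^2$ and bounded trace.

Let $F$ consist of $qk$ true columns and $m'k$ decoys, and let $B$ be the sum of $\beta_j^2$ over these decoys. Let $\Lambda_F$ be the likelihood ratio of the columns in $F$ against independent Gaussian columns. Computing the trace and determinant of $\Sigma_F$, we get under planting

$$\frac2n\mathbb E\log\Lambda_F=-q(1-\|\beta\|^2)-\log\big(1-q(1-\|\beta\|^2+B)\big).$$

This is convex in $q$ and vanishes at $q=0$. By (4) and the monotonicity of $Y$, it is therefore at most

$$q\big[a-1-\log Y(m')+2\log(1/\alpha)+o(1)\big].$$

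The function $a-1-\log Y(t)-\gamma_m(1+t)$ vanishes at $t=m$. Its derivative $Y(t)-\gamma_m$ is nonnegative on $[0,m]$ by (2), so the function is nonpositive there. As $q(1+m')\le q+m'$, we obtain

$$\mathbb E\log\Lambda_F\le(\gamma'/\gamma+o(1))\,|F|L.$$

Fix $\varepsilon\in(0,1/2)$ with $\gamma'/\gamma<1-2\varepsilon$, and fix a small $q_0>0$. Each $\log\Lambda_F$ is a sum of $n$ i.i.d. terms with uniformly bounded subexponential norm. There are only $2^p=\mathrm e^{o(n)}$ sets $F$. By Bernstein's inequality, w.h.p.

$$\Lambda_F\le\mathrm e^{(1-\varepsilon)|F|L}\quad\text{for all }|F|>q_0k. \tag{5}$$

Condition the planted columns on (5), which costs $o(1)$ in total variation. Their marginal likelihood ratios $f_F$ are then at most $(1+o(1))\Lambda_F$, and they obey (5) up to the same factor.

Let $Z$ be the likelihood ratio of the whole matrix after this conditioning. Under the Gaussian law, $\mathbb EZ^2$ is the average of $\mathbb E[f_Ff_{F'}]$ over two independent signed placements. Here $F$ and $F'$ index the positions that the two placements share. Let $j=|F|$.

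If $j>q_0k$, then $\mathbb E[f_Ff_{F'}]\le(1+o(1))\mathrm e^{(1-\varepsilon)jL}$.

If $j\le q_0k$, let $M$ be the $2\times2$ matrix of inner products between the two placed copies of $V$. For small $q_0$, Gaussian integration gives

$$\mathbb E[\Lambda_F\Lambda_{F'}]=\det(\mathrm{Id}-KMKM^{\mathrm T})^{-n/2}\le\exp(8n\|M\|_{\mathrm F}^2).$$

Each entry of $M$ is a randomly signed sum of $j$ terms of size at most $1/k$. Hence the last bound is at most $\exp(32nj^2/k^2)\le\mathrm e^{jL/2}$ for small $q_0$. For $j\le k/L^2$, Hölder's inequality and the subgaussian bound show that its average over the signs is at most $(1-64nj/k^2)^{-1/2}=1+o(1)$.

Finally, an overlap of size $j>k/L^2$ has probability at most $\binom pj(p/N)^j\le(9\mathrm eL^2\mathrm e^{-L})^j$. Therefore

$$\mathbb EZ^2\le(1+o(1))\Big(1+\sum_{j\ge1}(9\mathrm eL^2\mathrm e^{-\varepsilon L})^j\Big)=1+o(1).\qquad∎$$

It now suffices to prove the theorem under the planted law, where Lemma 1 also holds w.h.p. We condition on the permutation and the signs, and undo them.

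### 4.2. Correlations Along the Run

Put $u_s=r_s/\|r_s\|^2$ and $t_s=\|u_s\|^2=1/\|r_s\|^2$. In the time $t_s$, correlations with $u_s$ behave like Brownian motions. Fletcher and Rangan [10] used such a description for columns outside the support of a fixed signal. We need it for the planted columns, and derive it by Gaussian conditioning as in [19].

Consider either of two *groups*: the true columns with weight vector $w=x$, or $d_0,\dots,d_b$ with $w=\beta$. Let $U$ be the set of members not picked before step $s$. Let $h(s)\in\mathbb R^U$ list their inner products with $u_s$, and let $\Pi_U$ be the projection of $\mathbb R^U$ onto $w_U^\perp$.

**Lemma 3.** *On an enlarged probability space there are processes $X_i(s)=\sum_{l\le s}\nu_l\xi_{i,l}$ such that, as long as $r_s\ne0$,*

$$h(s)=\frac{w_U}{\|w_U\|^2}+\Pi_UX_U(s). \tag{6}$$

*Here $\sum_{l\le s}\nu_l^2=t_s$, and $\xi_{i,l}$ is $\mathcal N(0,1/n)$ conditionally on $\nu_l$ and the past.*

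*Proof.* Given $y$, each group is a Gaussian matrix $A$ conditioned on $Aw=y$. The two groups and the other columns are conditionally independent.

Let $E_s$ be the span of $y$ and the picked columns. Reveal $y$, the picked columns, and the projections onto $E_s$ of all columns and of $d_0$. This determines $j_s$. We maintain inductively that, given these data, the components in $E_s^\perp$ of the unpicked vectors are independent Gaussians, conditioned only on their $w$-weighted sum being zero in each group.

Next reveal $\phi_{j_s}$. If $r_{s+1}\ne0$, it adds one unit direction $z\perp E_s$ to the span. Both $u_s$ and $u_{s+1}$ have inner product $1$ with $y$ and $0$ with the columns in $T_s$. Hence

$$u_{s+1}=u_s+\nu_{s+1}z,\qquad \nu_{s+1}^2=t_{s+1}-t_s,$$

and $\nu_{s+1}$ is already known.

In each group, the weighted sum of the components in $E_s^\perp$ of the remaining members $U'$ is now a known multiple of $z$. Their inner products with $z$ therefore equal a multiple of $w_{U'}$ plus $\Pi_{U'}\xi$, where $\xi$ has fresh i.i.d. $\mathcal N(0,1/n)$ entries. Revealing the inner products with $z$ restores the inductive hypothesis. The first step is the same, with $z=y/\|y\|$ and $\nu_1=1/\|y\|$. Picked members are given independent dummy increments.

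By induction, $h(s)-X_U(s)$ is a multiple of $w_U$. The identity $\langle w_U,h(s)\rangle=\langle y,u_s\rangle=1$ determines that multiple and gives (6). ∎

With $C$ from Lemma 1(d), define

$$X_i^*=\sup\big\{\sqrt{n/t_s}\,|X_i(s)|:\ 1\le t_s\le\mathrm e^{CL^3}\big\}.$$

The exponential maximal inequality, applied on each dyadic range of $t_s$, gives $\mathbb P(X_i^*>z)\le O(L^3)\mathrm e^{-z^2/4}$. Thus $\mathbb E(X_i^*)^2=O(\log L)$, and w.h.p. $\sum_i(X_i^*)^2\le k\sqrt L$.

Call $i$ *good* if $X_i^*\le L^{1/3}$, and *bad* otherwise. Only $o(k)$ indices are bad. Also $t_s\ge t_1>1$ w.h.p., since $\|y\|^2\to\alpha^2a$.

Call step $s$ *clean* if $|T_s|\le n-d$ and no good true index has been picked before it. At a clean step, Lemma 1(d) gives $t_s\le\mathrm e^{CL^3}$, so $\|X(s)\|^2=o(t_s)$. Moreover $\|x_U\|^2=1-o(1)$ and $\|\beta_U\|\ge\beta_0$. So (6) yields, uniformly over clean steps and good unpicked true columns and decoys,

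$$h_i(s)=\frac{w_i}{\|w_U\|^2}+o\big(\sqrt{t_s/k}\big). \tag{7}$$

In particular, every good true column satisfies

$$|h_i(s)|\le\frac{1+o(\sqrt{t_s})}{\sqrt k}. \tag{8}$$

### 4.3. The True Columns Lose

Suppose that step $s$ is clean, $t_s=O(1)$, and some good decoy is unpicked. Let $l$ be the smallest index of such a decoy. The unpicked decoys before it are bad, so (4) gives $\|\beta_U\|^2\le\alpha^2Y(l/k)+o(1)$. By (7),

$$h_l(s)\ge\frac{1/\alpha-o(1)}{\sqrt k}. \tag{9}$$

This exceeds (8), so step $s$ does not pick a good true index.

*Part (ii).* Take $m=m_*$, so that $\gamma>a^2$. Consider a clean step.

- Suppose $\|r_s\|^2>a^2$. If all good decoys had been picked, then $\|D\|\le1+o(1)$ would give $\|r_s\|^2\le\|D_U\beta_U\|^2\le\alpha^2a^2+o(1)$, a contradiction. So a good decoy remains and (9) applies.
- Suppose $\|r_s\|^2\le a^2$. Then (8) is at most $(a+o(1))\sqrt{t_s/k}$. By Lemma 1(c), some column has correlation at least $(\sqrt\gamma-o(1))\sqrt{t_s/k}$ with $u_s$, which is larger.

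By induction, no good true index is picked while $|T_s|\le n-d$. At most $d=o(k)$ further picks are possible. This proves (ii).

*Part (i).* At clean steps with $s\le3k$, Lemma 1(a) gives $t_s\le2/\kappa$. By (9), no good true index is picked until either all good decoys are picked or $3k$ steps have passed. In both cases there are at least $(m-o(1))k$ false picks by then, so recovery takes at least $(1+m-o(1))k$ iterations.

If $m<m_*$, apply this with a slightly larger value of $m$ that still satisfies $c<c(m)$. If $m=m_*$, use (ii). ∎

## 5. PROOF OF THEOREM 4

Now $H(m)>\gamma(1+m)$. Put $b=\lceil mk\rceil$. We show that $b$ false picks would require a deviation less probable than the number of supports can compensate.

The order of the picks is the main difficulty, because a union bound over orders would change the constant. We therefore use that union bound only for error terms (Lemma 4). The main term is bounded on a fixed number of blocks of steps (Lemma 5).

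For a $k$-sparse $x$ with support $S$ and distinct indices $j_1,j_2,\dots$, let $T_s=\{j_1,\dots,j_{s-1}\}$. Let $x_s$ be the restriction of $x$ to $S\setminus T_s$, and put

$$p_s=P_{T_s}^\perp\Phi x=P_{T_s}^\perp\Phi x_s.$$

### 5.1. Three Lemmas

**Lemma 4.** *There is a constant $C$ such that w.h.p. the following holds for all $k$-sparse $x$, all sequences $j_1,\dots,j_t$ with $t\le k+b$ and $x_t\neq0$, and all choices of $\sigma(s)\le s$. Both for $g_s=p_s/\|x_s\|$ and for $g_s=(p_{\sigma(s)}-p_s)/\|x_{\sigma(s)}\|$,*

$$\sum_{s:\,j_s\notin S}\langle\phi_{j_s},g_s\rangle^2\le C\max_s\|g_s\|^2+o(1).$$

*Proof.* In both cases $g_s$ is obtained by applying to $\Phi v$ an orthogonal projection determined by $\Phi_{T_s}$. Here $v$ is one of the unit vectors $x_l/\|x_l\|$.

List $S$ in the order of picking, with the unpicked indices last, and write $x/\|x\|$ in spherical coordinates. Each normalized tail $x_l/\|x_l\|$ is then a function of the later angles. Rounding the angles to multiples of $N^{-3}$ moves every tail by at most $N^{-2}$. By Lemma 1(a), this changes both sides of the inequality by $o(1)$.

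There are $N^{O(k)}=\mathrm e^{O(n)}$ choices of $S$, the sequence, $\sigma$ and the rounded angles. Fix one. For $j_s\notin S$, the column $\phi_{j_s}$ is independent of $\Phi_{S\cup T_s}$, which determines $g_s$ and all earlier terms. So the variables $\langle\phi_{j_s},g_s/\|g_s\|\rangle$ are i.i.d. $\mathcal N(0,1/n)$, where any fixed unit vector is used if $g_s=0$. The sum of their squares exceeds $C$ with probability at most $\mathrm e^{-Cn/4+O(k)}$. Take $C$ large. ∎

For the next lemma, a *configuration* consists of:

- disjoint sets $S$ and $W$ with $|S|\le k$ and $|W|\le b$;
- sets $J_1,\dots,J_R\subset S\cup W$ and $W_l\subset W\setminus J_l$, with $J_l\cup W_l\subset J_{l+1}$ for $l<R$;
- unit vectors $v_l$ supported on $S\setminus J_l$.

Put $\rho_l=P_{J_l}^\perp\Phi v_l$ and $\lambda_l=\|\rho_l\|^2$. Let $Q_l$ be the projection onto the column space of $P_{J_l}^\perp\Phi_{W_l}$.

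**Lemma 5.** *Fix $R_0$ and $\eta>0$. W.h.p., every configuration with $R\le R_0$ satisfies, for every $i\le R$,*

$$\sum_{l<i}\|Q_l\rho_l\|^2+I(\lambda_i)+\sum_{l\ge i}\frac{\|\Phi_{W_l}^{\mathrm T}\rho_l\|^2}{\lambda_l}\le\gamma(1+m)+\eta. \tag{10}$$

*Proof.* Fix a configuration and $i$. Order the columns of $S\cup W$ as $J_1$, $W_1$, the rest of $J_2$, $W_2$, and so on, and take the QR factorization. By Bartlett's decomposition [20], the triangular factor has independent entries, and those above the diagonal are $\mathcal N(0,1/n)$.

The coordinates of $Q_l\rho_l$ are the rows indexed by $W_l$ applied to $v_l$. The support of $v_l$ comes after $W_l$ in the ordering. So the terms with $l<i$ are independent, with laws $\chi^2_{|W_l|}/n$. They are also independent of the remaining terms, which depend only on the rows after $J_i$.

Next, $n\lambda_i\sim\chi^2_{n-|J_i|}$. For $l\ge i$, condition on $\Phi_{S\cup J_l}$. This fixes $\rho_l$, $\lambda_i$ and the preceding terms of the last sum, and it leaves $\Phi_{W_l}$ Gaussian. So the $l$-th term is again an independent $\chi^2_{|W_l|}/n$.

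Thus the left side of (10) has the law of

$$\Xi=\chi^2_{d_1}/n+I(\chi^2_{n-d_2}/n),$$

with independent summands and $d_1,d_2\le k+b=o(n)$. The density of $\chi^2_{n-d_2}/n$ is $\mathrm e^{o(n)}\lambda^{-d_2/2-1}\mathrm e^{-nI(\lambda)/2}$. The Gamma integral then gives $\mathbb E\,\mathrm e^{\zeta n\Xi/2}=\mathrm e^{o(n)}$ for every fixed $\zeta\in(0,1)$. Hence $\mathbb P(\Xi>u)\le\mathrm e^{-nu/2+o(n)}$ for fixed $u>0$.

There are $\mathrm e^{(\gamma(1+m)+o(1))n/2}$ pairs $(S,W)$. Given such a pair, the sets $J_l,W_l$ and a net of any fixed precision for the $v_l$ contribute a factor $\mathrm e^{O(k)}$. By Lemma 1(a), $\lambda_l\in[\kappa,1/\kappa]$, so the left side of (10) is uniformly Lipschitz in the $v_l$. A union bound with $u=\gamma(1+m)+\eta/2$ finishes the proof. ∎

**Lemma 6.** *For a measurable $\lambda:[0,m]\to[\kappa,1/\kappa]$, put*

$$F_\lambda(t)=\int_0^t\lambda^2+I(\lambda(t))+\int_t^m\lambda.$$

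*Then $\sup_tF_\lambda(t)\ge H(m)$.*

*Proof.* Let $\tau=1/Y(t)=1/a+t$ and

$$\Omega(t)=\frac{a^2\tau^2-1}{\tau-1}=a^2(\tau+1)-\frac{1-a^2}{\tau-1}.$$

This increases from $0$ to $1$ on $[0,m]$, and it satisfies $(\tau-1)\Omega'=2(1-\Omega)/\tau+\Omega$. By Fubini's theorem,

$$\int_0^mF_\lambda\,\mathrm d\Omega=\int_0^m\big[\Omega'I(\lambda)+(1-\Omega)\lambda^2+\Omega\lambda\big]\,\mathrm dt.$$

The integrand is convex in $\lambda>0$. By the differential equation it is stationary at $\lambda=1/\tau$, so $Y$ minimizes the integral. Finally, (3) gives $F_Y'=0$ and $F_Y(0)=I(a)+\log(1/a)=H(m)$. ∎

### 5.2. Bounding the Number of False Picks

Fix a small $\eta>0$, and work on the events of Lemmas 1, 4 and 5. Below, $O(\cdot)$ constants do not depend on $\eta$. Suppose that for some $x$ and $e$, OMP makes $k+b$ picks while

$$\|e\|<\eta\|x_s\|\quad\text{for all }s\le k+b. \tag{11}$$

At least $b$ picks are false. Keep only the steps up to the $b$-th false pick, and let $W$ be the set of these false picks.

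Write $r_s=p_s+e_s$ with $e_s=P_{T_s}^\perp e$. The vectors $P_{T_s}^\perp\phi_{j_s}$ are orthogonal and have bounded norm. By Bessel's inequality and (11),

$$\sum_s\frac{\langle\phi_{j_s},e_s\rangle^2}{\|x_s\|^2}=O(\eta^2). \tag{12}$$

**Blocks.** Put $\mu_s=|\langle\phi_{j_s},r_s\rangle|/\|x_s\|$. By Lemma 4 and (12), the sum of $\mu_s^2$ over false steps is at most a constant $C_1$. Call a false step *regular* if $\mu_s^2\le C_1/(\eta k)$. At most $\eta k$ false steps are not regular.

Start a block of $\lfloor\eta^2k\rfloor$ consecutive steps at the first regular step $s_1$. Start the next block at the first regular step $s_2$ after that block, and continue, truncating the last block if necessary. This gives $R=O(\eta^{-2})$ blocks.

Let $W_i$ be the set of false picks in block $i$, and put

$$m_i=|W_i|/k,\qquad J_i=T_{s_i},\qquad v_i=x_{s_i}/\|x_{s_i}\|.$$

These data form a configuration, with $\rho_i=p_{s_i}/\|x_{s_i}\|$. Moreover $m_i\le\eta^2$ and $m-\eta\le\sum_im_i\le m+1/k$.

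**The residual changes little within a block.** Let $s$ lie in block $i$, and let $B=T_s\setminus J_i$. The pick at the regular step $s_i$ maximizes the correlation, so

$$\|\Phi_B^{\mathrm T}\rho_i\|\le\sqrt{|B|}\,\mu_{s_i}+O(\eta)=O(\sqrt\eta).$$

The vector $p_{s_i}-p_s$ is the projection of $p_{s_i}$ onto the column space of $P_{J_i}^\perp\Phi_B$. By Lemma 1(a), this matrix has least singular value at least $\sqrt\kappa$. Therefore

$$\|p_{s_i}-p_s\|^2=O(\eta)\|x_{s_i}\|^2,\qquad \|p_s\|^2=(\lambda_i-O(\eta))\|x_{s_i}\|^2. \tag{13}$$

**False picks force large correlations.** By the greedy rule and $\|x_s\|_1\le\sqrt k\|x_{s_i}\|$,

$$\sqrt k\,\|x_{s_i}\|\,|\langle\phi_{j_s},r_s\rangle|\ge\langle\Phi x_s,r_s\rangle\ge\|p_s\|^2-\|p_s\|\|e\|.$$

Combining this with (11) and (13) gives

$$|\langle\phi_{j_s},\rho_i\rangle|\ge\frac{\lambda_i-O(\eta)}{\sqrt k}-\Delta_s,\qquad \Delta_s=\frac{|\langle\phi_{j_s},p_{s_i}-p_s\rangle|+|\langle\phi_{j_s},e_s\rangle|}{\|x_{s_i}\|}.$$

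Apply Lemma 4 with $\sigma(s)=s_i$ inside block $i$, and $\sigma(s)=s$ outside the blocks. With (12) and (13), it shows that the sum of $\Delta_s^2$ over all false steps in blocks is $O(\eta)$. Squaring, summing and using the Cauchy–Schwarz inequality, we obtain

$$\|\Phi_{W_i}^{\mathrm T}\rho_i\|^2\ge m_i\lambda_i^2-\varepsilon_i,\qquad \varepsilon_i\ge0,\qquad \sum_i\varepsilon_i=O(\sqrt\eta).$$

Also $\Phi_{W_i}^{\mathrm T}\rho_i=\Phi_{W_i}^{\mathrm T}Q_i\rho_i$. So Lemma 1(b) gives $\|Q_i\rho_i\|^2\ge(1-O(\eta))\|\Phi_{W_i}^{\mathrm T}\rho_i\|^2$.

**Contradiction.** Substituting in (10), we get for every $i$

$$\sum_{l<i}m_l\lambda_l^2+I(\lambda_i)+\sum_{l\ge i}m_l\lambda_l\le\gamma(1+m)+O(\sqrt\eta).$$

Let $\lambda(t)$ take the values $\lambda_1,\dots,\lambda_R$ on consecutive intervals of lengths $m_1,\dots,m_R$, with the last interval adjusted to end at $m$. Then $F_\lambda(t)\le\gamma(1+m)+O(\sqrt\eta)$ for all $t$. For small enough $\eta$ this contradicts Lemma 6, because $H(m)>\gamma(1+m)$.

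Consequently, either OMP stops early with zero residual, or $\|x_s\|\le\|e\|/\eta$ for some $s\le k+b$. Residual norms do not increase, so in both cases the final residual has norm at most $(1+1/(\eta\sqrt\kappa))\|e\|$. The vector $\hat x-x$ is $5k$-sparse, and Lemma 1(a) gives $\|\hat x-x\|\le C\|e\|$. ∎

## 6. NUMERICAL VALUES

Table 1 evaluates $c(m)$. The entries are limits under (1), not simulation results, and the theorems make no claim about how fast they are approached. Most of the benefit of additional iterations is obtained by $2k$.

**Table 1.** Sharp constant $c$ in $n\sim c\,k\log(N/k)$ for uniform recovery by OMP.

| Iterations | $1.1k$ | $1.25k$ | $1.5k$ | $2k$ | $2.51k$ or more |
|---|---|---|---|---|---|
| Constant $c$ | 24.07 | 12.20 | 8.43 | 6.89 | 6.67 |

## 7. CONCLUSION

For Gaussian matrices with $k\to\infty$ and $k\le N^\theta$, we have determined the sampling rate at which OMP recovers all $k$-sparse vectors, for every iteration budget $(1+m)k$ with fixed $m>0$. The best achievable constant is $6.6718\ldots$, which is strictly larger than the constant $2\mathrm e$ of $l_1$-minimization. Our results do not cover sparsity proportional to $N$, non-Gaussian matrices, or the behavior exactly at the threshold.
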